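# Discovery of Relevant Rule Lists and Decision Trees using a Graded Search Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theory of relevance discards a subgroup if another one is right on a strict superset of the records. We extend this theory to rule lists and decision trees, and determine when the relevant models can be listed efficiently. Our starting point is a *graded* notion of relevance, under which a model can only be discarded in favor of one that is no more complex.

For rule lists over a given rule pool, graded by the number of blocks in a prescribed sequence of class labels, we list all relevant models with polynomial delay, using working memory linear in the number of records. For decision trees graded by rank, we list them in time cubic in their number and polynomial in the input, using memory that grows with the output.

The grading is necessary. Unless P = NP, no output-polynomial algorithm lists only the undominated rule lists with at most $d$ blocks, or only the undominated trees of rank at most $r$, for any fixed $d\ge2$ or $r\ge2$. Without any bound on the blocks, polynomial delay is possible again if the output may be stored.

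## 1 Introduction

Relevance [14, 8] is a parameter-free way to remove redundancy from patterns in labeled data. A subgroup is dropped if another one loses none of its positives and gains no negative. Every quality function that rewards correct decisions attains its optimum on a relevant subgroup, so the relevant subgroups can be computed before costs or weights are chosen.

Grosskreutz and Paurat [10] made this criterion usable in an exact top-$k$ search. Their traversal visits short descriptions first, and they name its memory consumption as an open issue. They also point out that subgroups often serve as building blocks of larger models. Dominance makes equal sense for such models, but we know of no output-sensitive algorithm for listing the undominated ones.

In this paper, we give such algorithms for rule lists and decision trees, together with lower bounds. The outcome depends on how a limit on complexity is imposed. If we fix a limit and ask for the undominated models within it, the task is intractable as soon as a subgroup may have one exception. If we ask for the undominated models at *every* level up to the limit, the task becomes tractable, although its output contains the previous one. For rule lists, the algorithm does not even have to remember the lower levels. Figure 1 summarizes the results.

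| Models | One level only | All levels up to the limit |
|---|---|---|
| subgroups | output-polynomial [9] | case $d=1$ of the next row |
| rule lists of depth $\le d$ | hard for each fixed $d\ge2$ (Thm. 8) | polynomial delay, linear working memory, for all $d$ (Thm. 4) |
| rule lists of any depth | polynomial delay (Thm. 6) | as above |
| trees of rank $\le r$ | polynomial delay for $r=1$ (Thm. 6); hard for each fixed $r\ge2$ (Thm. 10) | output-polynomial, with exponent independent of $r$ (Thm. 6) |

*Figure 1: Complexity of listing relevant models. "Hard" means not output-polynomial unless P = NP. The algorithms of Theorem 6 store their output.*

Section 2 fixes the notation and Section 3 states the tasks. Section 4 presents the algorithms, and Section 5 proves the lower bounds.

### 1.1 Related Work

Garriga et al. [8] characterized the relevant subgroups by a closure operator. The algorithm of [10] adds pruning, and [11] reduces its memory by iterative deepening. Both traverse the subgroups closed on the positives, as does Seki and Yamada's algorithm [20]. Grosskreutz [9] gave the first output-polynomial algorithm. All of this work concerns single conjunctions.

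Rule lists are due to Rivest [19], nested exceptions were studied by Helmbold et al. [12], and the rank of a tree was introduced by Ehrenfeucht and Haussler [7]. Our consistency tests are the greedy procedures of these papers. Exact learners find an optimal list [1], or all nearly optimal lists [17], for one fixed objective. Their running time is not bounded in terms of the undominated models.

Several of our tools come from enumeration theory. Algorithm 1 is a reverse search [2] with alternating output [21]. Lemma 5 restates the enumeration of the minimal keys of a Horn formula, due to Lucchesi and Osborn [16] and, with polynomial delay, Bérczi et al. [3]. That method stores its output. Related searches run in polynomial space if the solutions have prefix-closed orderings [5, 4]; our argument uses the class labels instead. Keeping only undominated partial solutions goes back to Nemhauser and Ullmann [18]. The encoding of satisfiability in Section 5.1 follows Lawler et al. [15]. The new ingredients are the parent relation of Section 4.1, the use of one rank level as the rule pool of the next, and the datasets of Sections 5.2 and 5.3.

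## 2 Preliminaries

A database $DB$ consists of $m$ records, each with a class and $n$ binary features. A *literal* is a feature or its negation. We identify it with the set of records that satisfy it. A set of records is *mixed* if it contains two classes, and *pure* otherwise. The *correct set* of a classifier consists of the records that it classifies correctly.

### 2.1 Rule Lists

A *rule* $\rho$ consists of a set $\mathrm{cov}(\rho)$ of records and a label. Let $\mathrm{ok}(\rho)$ be the covered records whose class equals the label. A pool of $N\ge1$ rules is part of the input. It may contain all literals with all labels, or previously mined subgroups.

A *rule list* is a sequence of rules from the pool, followed by a default class. The first rule that covers a record determines the prediction. Putting $\rho$ in front of a list changes its correct set from $S$ to

$$\rho\circ S=(S\setminus \mathrm{cov}(\rho))\cup \mathrm{ok}(\rho).$$

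This operation is monotone in $S$. We call $\rho$ *safe* for $S$ if $S\cap\mathrm{cov}(\rho)\subseteq\mathrm{ok}(\rho)$.

A *schedule* is a sequence of classes $c_0,c_1,\dots,c_d$. A list has *depth at most $j$* if it consists of possibly empty blocks $B_j,\dots,B_1$ followed by the default $c_0$, where all rules in $B_i$ have label $c_i$. Let $\mathcal L_j$ be the family of all subsets of correct sets of such lists. Then $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots$. We write $\delta(S)$ for the least $j$ with $S\in\mathcal L_j$.

With two classes we use the alternating schedule, so depth counts levels of exceptions. Here $d=m$ covers every list with default $c_0$, since at most $m$ rules of a list ever fire. A subgroup is a list of depth one: it has default $+$ and a rule $\neg f\to-$ for each of its features $f$. A subgroup minus another subgroup is a list of depth two with default $-$.

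### 2.2 Decision Trees

The inner nodes of a tree test features, and its leaves carry classes. A leaf has *rank* 0. A node whose subtrees have ranks $r_0\le r_1$ has rank $\max(r_1,r_0+1)$. Trees of rank at most one are rule lists over the literals.

Let $\mathcal T_j$ be the family of all subsets of correct sets of trees of rank at most $j$. Deleting branches that no record reaches does not increase the rank and leaves at most $m$ leaves. Hence ranks above $\log_2m$ are never needed.

### 2.3 Relevance and its Connection to Peeling

One classifier *dominates* another if its correct set contains that of the other. For subgroups, this is the definition of [14, 8]. We identify classifiers that have the same correct set. The undominated models of level $j$ are then the maximal members of $\mathcal L_j$ or $\mathcal T_j$.

For $j\ge1$, let $\mathrm{peel}_j(S)$ be obtained from $S$ by removing the covers of all rules that have label $c_j$ and are safe for $S$.

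**Lemma 1.** *$S\in\mathcal L_j$ if and only if $\mathrm{peel}_j(S)\in\mathcal L_{j-1}$.*

*Proof.* For sufficiency, use the safe rules as the block $B_j$. Conversely, take a list of depth at most $j$ that is correct on $S$. Every record of $S$ covered by $B_j$ has class $c_j$, so all rules in $B_j$ are safe. The remainder of the list is therefore correct on $\mathrm{peel}_j(S)$. □

Membership in $\mathcal L_j$ can thus be tested in time $O(dNm)$ and space $O(m)$, and the test yields a suitable list. For $S\in\mathcal L_j$, the *completion* $\mathrm{comp}_j(S)$ goes through the records in a fixed order and adds each one that keeps the set in $\mathcal L_j$. The result is a maximal member of $\mathcal L_j$.

## 3 Relevant Model Discovery

Let $\mathcal C_j$ stand for either $\mathcal L_j$ or $\mathcal T_j$. We consider two tasks.

**Task 1. *Graded Discovery.*** *Given a database and a limit $d$, list once each set that is maximal in $\mathcal C_j$ for some $j\le d$, together with a model of least level for it.*

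**Task 2. *Single-Level Discovery.*** *Given a database and a limit $d$, list the maximal members of $\mathcal C_d$.*

We call the solutions of Task 1 *relevant*. They form the Pareto front of correctness against level. An algorithm is *output-polynomial* if its running time is polynomial in the input size and the number of solutions. It has *polynomial delay* if the time before the first output, between outputs, and after the last output is polynomial in the input size [13].

### 3.1 An Illustrative Example

Take records $1,2,3,4$ with classes $+,-,+,-$. The pool consists of the conditions $x\ge2$, $x\ge3$ and $x\ge4$, each with both labels, and the default is $+$. Table 1 shows the five relevant sets. For $d=3$, Task 2 returns only the last one, and so hides every trade-off between errors and exceptions.

| Correct set | Depth | Rules before the default | Parent (Section 4.1) |
|---|---|---|---|
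| 13 | 0 | none | none |
| 134 | 1 | $x\ge4\to-$ | 13 |
| 124 | 1 | $x\ge2\to-$ | 134 |
| 123 | 2 | $x\ge3\to+$; $x\ge2\to-$ | 124 |
| 1234 | 3 | $x\ge4\to-$; $x\ge3\to+$; $x\ge2\to-$ | 123 |

*Table 1: The relevant rule lists of the example.*

### 3.2 Challenges and Pitfalls

To avoid storing the output, we want to give every relevant set a parent from which it can be regenerated. Two obvious choices fail.

1. If we delete the whole top block, a parent can have exponentially many children. At depth one, all relevant subgroups would be children of the default rule.
2. If we delete a single rule, the result need not be relevant. Completing it may simply restore the original set.

We therefore remove the records of one rule after another, and stop at the first moment at which a different completion exists.

## 4 Our Approach

### 4.1 The Depth-Aware Traversal Strategy

Let $S$ be relevant, with $j=\delta(S)\ge1$. Then $S$ is maximal in $\mathcal L_j$. Let $\rho_1,\dots,\rho_t$ be the rules with label $c_j$ that are safe for $S$, in pool order, and put

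$$S_i=S\setminus(\mathrm{cov}(\rho_1)\cup\dots\cup\mathrm{cov}(\rho_i)).$$

Thus $S_0=S$, and $S_t\in\mathcal L_{j-1}$ by Lemma 1.

Call $S_i$ *rigid* if $S_i\cup\{y\}\notin\mathcal L_j$ for all records $y\notin S$. In that case, every member of $\mathcal L_j$ that contains $S_i$ has completion $S$. The set $S_0$ is rigid. We define $\mathrm{parent}(S)=(T,j,\rho)$ as follows, where $\bot$ is a dummy rule with $\bot\circ T=T$.

- **(a)** If $S_t$ is rigid, then $T=\mathrm{comp}_{j-1}(S_t)$ and $\rho=\bot$.
- **(b)** Otherwise, let $i$ be least such that $S_i$ is not rigid, and let $y\notin S$ be the first record with $S_i\cup\{y\}\in\mathcal L_j$. Then $T=\mathrm{comp}_j(S_i\cup\{y\})$ and $\rho=\rho_i$.

In both cases $T$ is relevant. The first lemma shows that one rule suffices to get back from $T$ to $S$.

**Lemma 2.** *$S=\mathrm{comp}_j(\rho\circ T)$.*

*Proof.* In case (a), $T$ belongs to $\mathcal L_j$ and contains the rigid set $S_t$.

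In case (b), $\rho_i\circ T$ belongs to $\mathcal L_j$, because $\rho_i$ can be added to the top block of a list for $T$. It also contains $S_{i-1}$. Indeed, the records of $S_{i-1}$ covered by $\rho_i$ lie in $\mathrm{ok}(\rho_i)$ by safety, and the others form $S_i\subseteq T$. By the choice of $i$, the set $S_{i-1}$ is rigid. □

The second lemma excludes cycles. This is where we use that all rules of a block have the same label.

**Lemma 3.** *In case (a), $\delta(T)<j$. In case (b), $\delta(T)\le j$, and the records of $T$ outside class $c_j$ form a strict superset of those of $S$.*

*Proof.* The bounds on $\delta(T)$ hold by construction. In case (b), the safe rules remove only records of class $c_j$ from $S$. Hence $T$ contains all other records of $S$, and it contains $y\notin S$.

It remains to show that $y$ does not have class $c_j$. Suppose it does. Then every record of $S\cup\{y\}$ that is covered by one of $\rho_1,\dots,\rho_i$ has class $c_j$. Therefore

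$$S\cup\{y\}\ \subseteq\ \rho_1\circ\cdots\circ\rho_i\circ(S_i\cup\{y\})\ \in\ \mathcal L_j,$$

which contradicts the maximality of $S$. □

### 4.2 The Algorithm

Algorithm 1 generates the candidates described by Lemma 2 and follows those whose parent matches.

**Algorithm 1** Graded Discovery of Relevant Rule Lists

```
Input : database, rule pool, schedule c_0, ..., c_d
Output: all relevant sets

1: visit(set of all records of class c_0, even)

2: procedure visit(T, parity)
3:   if parity is even then report T
4:   for j = max(1, δ(T)), ..., d do
5:     for ρ = ⊥ and every rule ρ with label c_j do
6:       S = comp_j(ρ ∘ T)
7:       if S ∉ L_{j-1} and parent(S) = (T, j, ρ) then
8:         visit(S, opposite parity)
9:   if parity is odd then report T
```

The recursion needs no stack. When the visit of $S$ ends, $\mathrm{parent}(S)$ restores the set $T$ and both loop variables.

### 4.3 Properties

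**Theorem 4.** *For every rule pool and every schedule, Algorithm 1 solves Task 1 for rule lists with delay $O(d^2N^2m^3)$. Apart from the input, it uses $O(m)$ words of memory.*

#### 4.3.1 Correctness

Every set computed in Line 6 is maximal in $\mathcal L_j$, and hence relevant. By Lemma 3, a parent step either lowers the depth, or keeps the depth $j$ and gains a record outside class $c_j$. Repeated parent steps thus end at a relevant set of depth zero. The only such set is the one in Line 1, so the parent relation is a tree on the relevant sets.

By Lemma 2, every child of $T$ occurs in Line 6. It passes Line 7 for exactly one pair $(j,\rho)$. Hence every relevant set is reported once. Lemma 1 supplies a list of depth $\delta(T)$ for each reported set $T$.

#### 4.3.2 Runtime Complexity

A completion takes $m$ membership tests. The sequence $S_0,\dots,S_t$ has at most $m+1$ distinct members, so a parent takes $O(m^2)$ tests once the depth is known. In Line 7 the depth is $j$. On entering or leaving a set, we compute it with at most $d+1$ tests. A set has at most $d(N+1)$ candidates. The time between two consecutive events, an event being the start or the end of a visit, is therefore $O(d^2N^2m^3)$.

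An event without output is the start of an odd visit or the end of an even one. The next event, if there is one, is then the start of an even visit or the end of an odd one, and produces an output. This proves the delay bound. All steps keep only a constant number of record sets and counters, which completes the proof of Theorem 4. □

#### 4.3.3 Top-$k$ Discovery

Every visited set is relevant, so a queue of the $k$ best sets gives an exact top-$k$ result for any quality function. The dynamic threshold of [10] can be applied on the last level. If $\delta(T)=d$, then by Lemma 3 all descendants of $T$ are contained in the union of $T$ with class $c_d$. For a quality function that is monotone in the correct set, the quality of this union is an optimistic estimate. We claim no running time bound in terms of $k$ alone.

### 4.4 Unbounded Lists and Decision Trees

A *generalized rule* is an arbitrary pair of sets $\mathrm{ok}(\rho)\subseteq\mathrm{cov}(\rho)$. Safety and the operation $\circ$ are defined as before. For a pool $\mathcal R$ of generalized rules, let $\mathcal F(\mathcal R)$ consist of all subsets of the sets $\rho_1\circ\dots\circ\rho_k\circ\emptyset$, where $k\ge0$ and $\rho_i\in\mathcal R$.

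**Lemma 5** (cf. [16, 3]). *If the output is stored, the maximal members of $\mathcal F(\mathcal R)$ can be listed with delay $O(|\mathcal R|^2m^3)$.*

*Proof.* If $\emptyset\ne S\subseteq\rho_1\circ\dots\circ\rho_k\circ\emptyset$, then the first $\rho_i$ whose cover meets $S$ is safe for $S$. If $\rho$ is safe for $S$, then $S\subseteq\rho\circ(S\setminus\mathrm{cov}(\rho))$. So $S$ is a member exactly if repeatedly removing covers of safe rules empties it. This test takes time $O(|\mathcal R|m^2)$, and a greedy completion $\mathrm{comp}$ takes time $O(|\mathcal R|m^3)$.

Run a breadth-first search from $\mathrm{comp}(\emptyset)$, where $T$ has the successors $\mathrm{comp}(\rho\circ T)$ for $\rho\in\mathcal R$. Keep the known sets in a trie, and report each set when it is dequeued.

Let $S=\rho_1\circ\dots\circ\rho_k\circ\emptyset$ be maximal. Put $T_k=\mathrm{comp}(\emptyset)$ and $T_{i-1}=\mathrm{comp}(\rho_i\circ T_i)$. Monotonicity gives $T_0\supseteq S$, so $S=T_0$ is reached. □

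**Theorem 6.** *If the output may be stored, the following hold.*

1. *The maximal correct sets of all rule lists over a given pool can be listed with polynomial delay.*
2. *Task 1 for decision trees can be solved in time $O(R^3n^2m^3\log m)$ for every rank limit, where $R$ is the number of relevant sets. The first $k$ sets are reported within time $O(k^3n^2m^3\log m)$.*

*Proof.* For the first part, add for every class a rule that covers all records, and apply Lemma 5.

For the second part, the maximal members of $\mathcal T_0$ are the classes. For $j\ge1$, let $\mathcal R_j$ contain the generalized rule with $\mathrm{cov}=\ell$ and $\mathrm{ok}=Q\cap\ell$ whenever $Q$ is maximal in $\mathcal T_{j-1}$ and $\ell$ is a literal or $DB$ itself. We claim that $\mathcal T_j=\mathcal F(\mathcal R_j)$.

The correct set of a leaf lies in some $Q$, and so belongs to $\mathcal F(\mathcal R_j)$. Any other tree of rank at most $j$ has a root literal $\ell$ that leads to a subtree of rank at most $j-1$. The correct set of this subtree lies in some $Q$. Thus the correct set of the tree lies in $\rho\circ S$, where $\rho\in\mathcal R_j$ and $S$ is the correct set of the other subtree. Induction on the size of the tree gives $\mathcal T_j\subseteq\mathcal F(\mathcal R_j)$. Conversely, joining trees of ranks at most $j-1$ and $j$ gives rank at most $j$. So $\mathcal T_j$ is closed under the rules of $\mathcal R_j$, which proves the claim.

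Apply Lemma 5 for $j=1,2,\dots$, up to the limit or $\log_2m$, and report every set that was not reported on an earlier level. The membership test assembles a tree for each set from the trees of the previous level, and we prune it to at most $m$ leaves. Until $k$ sets have been reported, every level dequeues at most $k$ sets and has a pool of size at most $(2n+1)k$. Both time bounds follow. □

The rank does not enter the exponent because each level is tested against the stored previous level. By comparison, the consistency test of [7] for rank $r$ has a factor $n^{O(r)}$.

## 5 Lower Bounds

We now show that the lower levels cannot be skipped. All constructions use two classes.

### 5.1 Setup

Let $\psi$ be a CNF with at least two variables. Let $X$ be the set of its *signed variables* $v$ and $\bar v$. We add every clause $v\vee\bar v$ twice, so that each element of $X$ occurs in at least two clauses.

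For clause $i$, let $\mathcal H_i$ consist of the singletons of its elements and of all pairs $\{v,\bar v\}$. Call $K\subseteq X$ *good* if it contains a member of every $\mathcal H_i$. Equivalently, $K$ contains a complementary pair or meets every clause. Thus $\psi$ is satisfiable exactly if some good set contains no complementary pair.

Our databases consist of *helpers* and of *copies* of the elements of $X$. For a set $K$ of records, let $[K]$ be the set of elements of $X$ with a copy in $K$. For the family $\mathcal C$ under consideration, call $K$ an *error set* if $DB\setminus K\in\mathcal C$.

**Lemma 7.** *Suppose that a database with the following properties can be computed from $\psi$ in polynomial time.*

- *(H1) Every single helper is an error set.*
- *(H2) A copy of $v$ together with a copy of $\bar v$ is an error set.*
- *(H3) If $K$ is an error set without helpers, then $[K]$ is good.*
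- *(H4) Every good set equals $[K]$ for some error set $K$ without helpers.*

*Then the maximal members of $\mathcal C$ cannot be listed in output-polynomial time unless P = NP.*

*Proof.* The maximal members are the complements of the minimal error sets. If $\psi$ is unsatisfiable, then by (H3) every error set contains a helper or copies of a complementary pair. By (H1) and (H2), there are then at most $m^2$ minimal error sets. If $\psi$ is satisfiable, then by (H4) some minimal error set contains neither.

Run the supposed algorithm for its time bound on at most $m^2$ solutions. If it does not halt, $\psi$ is satisfiable. Otherwise its output decides $\psi$. □

### 5.2 Rule Lists

**Theorem 8.** *Fix $d\ge2$. Unless P = NP, Task 2 for rule lists of depth at most $d$ has no output-polynomial algorithm. This holds for two classes, the alternating schedule, and the pool of all literals with both labels.*

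*Proof.* The test of Lemma 1 runs for $d$ rounds. Round $t$ uses the label $a_t=c_{d+1-t}$, and at the end only records of class $a_{d+1}=c_0$ may remain.

The database contains the elements of $X$, with class $a_{d+1}$. It also contains the following helpers:

- a record $w$ of class $a_{d+1}$;
- a record $p_i$ of class $a_d$ for every clause $i$, these records forming the set $P$;
- a record $u_t$ of class $a_t$ for $2\le t\le d$.

The features are the following sets, where the symbol $u_1$ is to be omitted wherever it occurs:

- (F1) $\{u_{t-1},u_t\}$ for $2\le t\le d$;
- (F2) $X\cup\{z\}$ for $z\in P\cup\{u_d\}$;
- (F3) $H\cup\{u_{d-1},p_i\}$ for every clause $i$ and every $H\in\mathcal H_i$.

Whatever records are deleted beforehand, (F1) ensures that $u_t$ is gone after round $t$.

If $K\subseteq X$ is good and is deleted, then (F3) removes all of $P$ in round $d$. Only records of $X\cup\{w\}$ remain. This proves (H2) and (H4).

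Suppose that $K\subseteq X$ is not good, so that $K\ne X$. We claim that a round $t<d$ removes nothing but $u_t$. Assume this for all earlier rounds, and consider round $t\le d$.

- Every negated feature contains $w$ and a record of $P$, and so is mixed.
- The features (F2) are mixed.
- A feature (F1) can remove only $u_t$.
- For $t<d$, a feature (F3) removes nothing. It contains $p_i$ and $u_{d-1}$ if $d\ge3$, and it contains $p_i$, which has the wrong class for round 1, if $d=2$.

This proves the claim. In round $d$, the record $p_i$ is removed only if $H\subseteq K$ for some $H\in\mathcal H_i$. Hence some $p_i$ remains, which proves (H3).

For (H1), we go through the helpers.

- If $p_i$ is deleted, then (F2) removes $X$ by round $d-1$ and $P$ by round $d$.
- If $u_t$ is deleted, then each $u_s$ with $s>t$ is gone after round $s-2$. Again (F2) removes $X$ by round $d-1$ and $P$ by round $d$.
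- If $w$ is deleted, then after round $d-1$ the negation of $X\cup\{u_d\}$ contains only records of $P$. Round $d$ removes them.

In each case only class $a_{d+1}$ remains, and Lemma 7 applies. □

### 5.3 Decision Trees

Let $\mathrm{rk}(S)$ be the least rank of a tree that is correct on $S$, with $\mathrm{rk}(\emptyset)=-1$. It is monotone in $S$. We use two further facts.

- **(R1)** If $\mathrm{rk}(S\cap\ell)\le j-1$ and $\mathrm{rk}(S\setminus\ell)\le j$ for a literal $\ell$, then $\mathrm{rk}(S)\le j$. To prove rank at most $j$, we may therefore repeatedly *remove* literals whose remaining part has rank at most $j-1$.
- **(R2)** If $S$ is mixed, and every feature that splits $S$ leaves rank at least $j$ on both sides, then $\mathrm{rk}(S)\ge j+1$. This holds because the root of an optimal tree may be assumed to split $S$.

Given a database, we form a new one by adding $k$ features and replacing every record by $2^k$ copies, one for each vector of new values. The class is flipped on vectors of odd weight. Write $S^{(k)}$ for the set of copies of $S$. A *slice* consists of the records with one fixed vector. The following lemma is an elementary case of the behavior of rank under composition (cf. [6]).

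**Lemma 9.** *Let $S\neq\emptyset$ have finite rank.*

1. *$\mathrm{rk}(S^{(k)})=\mathrm{rk}(S)+k$.*
2. *If $t\ge-1$, $\mathrm{rk}(S)\le t+1$, and $S'\subseteq S^{(k)}$ has a slice of rank at most $t$, then $\mathrm{rk}(S')\le t+k$.*

*Proof.* For the first part it suffices to treat $k=1$. Testing the new feature first gives the upper bound. For the lower bound, use induction on $|S|$, and take an optimal tree whose root splits the mixed set $S^{(1)}$. If the root tests the new feature, both subtrees have rank at least $\mathrm{rk}(S)$. Otherwise it splits $S$ into nonempty sets $S_0$ and $S_1$, and its subtrees have ranks at least $\mathrm{rk}(S_0)+1$ and $\mathrm{rk}(S_1)+1$. Its rank then exceeds that of the tree which makes the same test and continues optimally on $S_0$ and $S_1$. In both cases the rank is at least $\mathrm{rk}(S)+1$.

For the second part, use induction on $k$ and test one new feature. The side with the special slice has rank at most $t+k-1$. The other side has rank at most $t+k$ by the first part. Now apply (R1). □

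**Theorem 10.** *Fix $r\ge2$. Unless P = NP, Task 2 for decision trees of rank at most $r$ has no output-polynomial algorithm, even with two classes.*

*Proof.* We first build a database $W$ for $r=2$.

**Construction.** There is a *gate* $p_i$ for every clause $i$, and a gate $g_{i,H}$ for every $H\in\mathcal H_i$. Every gate $h$ has a *square* $Q_h=\{h^{00},h^{01},h^{10},h^{11}\}$ of helpers, in which $h^{ab}$ is positive exactly if $a=b$. There is one more square $Z$ of helpers, labeled in the same way. A *half* of $Z$ is a set of two records that agree in one coordinate. The elements of $X$ are negative records.

Writing $h^{*1}=\{h^{01},h^{11}\}$, we define the features

$$\begin{aligned}
f&=X\cup\textstyle\bigcup_h\{h^{10},h^{11}\},\\
e_0&=X\cup Z\cup\textstyle\bigcup_i p_i^{*1},\\
e_{i,H}&=H\cup Z\cup p_i^{*1}\cup g_{i,H}^{*1},\\
s_{h,J}&=Q_h\cup J\qquad\text{for every gate $h$ and every half $J$ of $Z$.}
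\end{aligned}$$

Each feature is constant on a square or splits it into two mixed parts. By (R2), every square has rank at least 2.

*Claim A. After deleting any record of $Q_h$, the set $s_{h,J}$ has rank at most 1.*

The two records of $J$ can be removed one at a time by features $s_{h',J'}$ with $h'\ne h$. The three remaining records are pairwise separated by $f$ and the $e$-features, so they too can be removed one at a time.

Consequently both $f$ and $\neg f$ have rank at most 2. Indeed, removing all features $s_{h,J}$ from these sets leaves $X$ and $\emptyset$, respectively. In particular, $\mathrm{rk}(W)\le3$.

*Claim B. Let $P=\{p_i^{11}\}_i$. Then $\mathrm{rk}(f\setminus P)\le1$. If $K\subseteq X$ is good, then $\mathrm{rk}(f\setminus K)\le1$, and hence $\mathrm{rk}(W\setminus K)\le2$.*

From $f\setminus P$, remove $X$ by $e_0$, and then each $g_{i,H}^{11}$ by $e_{i,H}$. Only negative records remain. In $f\setminus K$, a feature $e_{i,H}$ with $H\subseteq K$ contains only positive records. Removing one such feature for every clause removes $P$, and we continue as before. The last assertion follows from (R1), since $\mathrm{rk}(\neg f)\le2$.

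*Claim C. Deleting any helper from $W$ leaves rank at most 2.*

Let $z\in Z$. We show that $e_0\setminus\{z\}$ has rank at most 1. For a $g$-gate $g$, the feature $s_{g,J}$ meets $e_0$ exactly in $J$. These features remove the two neighbors of $z$ in $Z$, and then the fourth record. Next, $\neg f$ removes the negative records $p_i^{01}$, and $s_{p_i,J}$ removes $p_i^{11}$. Only $X$ remains.

We may therefore remove $e_0$ from $W\setminus\{z\}$. The rest lies in $W\setminus X$, which has rank at most 2 by Claim B.

If a record of $Q_h$ is deleted instead, Claim A lets us remove $s_{h,J}$. The rest then lacks a record of $Z$, and the previous case applies.

*Claim D. If $K\subseteq X$ is not good, then $\mathrm{rk}(W\setminus K)\ge3$.*

Call $g_{i,H}$ *open* if $H\not\subseteq K$. Call $p_i$ open if all gates $g_{i,H}$ of its clause are open. Some $p_i$ is open, and so are at least two $g$-gates. Let

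$$U=(X\setminus K)\cup\{h^{10},h^{11}:h\text{ open}\}\ \subseteq\ f\setminus K.$$

Every feature other than $f$ meets at most one $g$-square, so its negation is mixed on $U$. The feature itself is empty or mixed on $U$:

- $s_{h,J}$ contains both $h^{10}$ and $h^{11}$, or no record of $U$.
- $e_0$ contains a record of $X\setminus K$ and $p_i^{11}$ for an open gate $p_i$.
- $e_{i,H}$ misses $U$ if $H\subseteq K$. Otherwise it contains $g_{i,H}^{11}$ and a record of $H\setminus K$.

By (R2), $\mathrm{rk}(f\setminus K)\ge\mathrm{rk}(U)\ge2$. Every literal other than $f$ contains an entire square. Applying (R2) to $W\setminus K$ proves the claim.

**General rank.** Put $k=r-2$ and $DB=W^{(k)}$. Since $r$ is fixed, this database has polynomial size. Claims B and C, together with $\mathrm{rk}(W)\le3$ and Lemma 9(2), give (H4) and (H1); for (H4) we delete the good set in one slice.

If $K$ contains no helper and $[K]$ is not good, then $DB\setminus K$ contains $(W\setminus[K])^{(k)}$. By Claim D and Lemma 9(1), its rank is at least $r+1$. This proves (H3).

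For $k=0$, property (H2) is part of Claim B. Let $k\ge1$, and delete a copy of $v$ and a copy of $\bar v$, possibly in different slices. Let $S$ be the remaining part of $f$, and put $H=\{v,\bar v\}$.

For each clause $i$, the set $S\cap e_{i,H}$ consists of copies of $v$, $\bar v$, $p_i^{11}$ and $g_{i,H}^{11}$. Choose a clause $i'\ne i$ that contains $v$. Within this set, the feature $e_{i',\{v\}}$ isolates the copies of $v$. One of them is missing, so they have rank at most $k-1$ by Lemma 9(2) with $t=-1$. The same holds for $\bar v$. The other copies have rank $k$ by Lemma 9(1). Thus $\mathrm{rk}(S\cap e_{i,H})\le k$.

Removing $e_{i,H}$ from $S$ for all $i$ leaves a subset of $(f\setminus P)^{(k)}$, which has rank at most $k+1$ by Claim B and Lemma 9(1). Hence $\mathrm{rk}(S)\le k+1$. The side $\neg f$ has rank at most $k+2$, so (R1) gives total rank at most $k+2=r$. This proves (H2), and Lemma 7 applies. □

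## 6 Conclusions

We have extended relevant pattern discovery from subgroups to rule lists and decision trees. Graded by depth, the relevant rule lists can be listed with polynomial delay and linear working memory. Graded by rank, the relevant trees can be listed in output-polynomial time. Unless P = NP, a single fixed level can be listed in output-polynomial time exactly when it is at most one. Passing through the simpler models, as the length-aware traversal of [10] does, thus remains possible for these richer models. The lower bounds show that the cost of those simpler models cannot be charged to the last level alone.

Our results have limits. The graded output can be far larger than that of one level, and we have not evaluated the algorithms on data. The algorithms of Theorem 6 store their output. We have not obtained polynomial delay together with polynomial space for the undominated lists of unbounded depth alone, and we do not know whether the cubic bound for trees can be made linear.
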